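# Anderson Localization in Hartree Theory at Any Repulsion Strength, via Objective Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the disordered Hartree model of infinitely many lattice fermions, Anderson localization has been proved only when the interaction is weak. We remove this restriction at positive temperature for every short-range, positive semidefinite interaction. In one dimension, the whole spectrum is localized at every disorder and interaction strength. In higher dimensions, it suffices that the disorder exceed the interaction by a polylogarithmic factor, at fixed temperature. The proof treats the self-consistent potential as the output of an objective perturbation mechanism and adapts a dimension-free privacy analysis of that mechanism.

## 1 Introduction

A quantum particle in a sufficiently random potential stays near its starting point. For independent site potentials this is classical, both at strong disorder [1, 9] and in one dimension [11]. Electrons, however, interact. In the Hartree, or reduced Hartree–Fock, approximation, each electron sees the potential

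$$V=\lambda\omega+W\rho(V). \tag{1}$$

Here $\lambda\omega$ is the disorder, $W$ is the interaction, and $\rho(V)$ is the electron density produced by $V$ itself.

Does localization survive? Repulsion works against it, since electrons collect in the wells of the potential and flatten them. There is also a mathematical obstacle. Standard proofs vary the potential at one site while freezing all the others, but in (1) every coordinate of $V$ depends on every coordinate of $\omega$.

Existing results [8, 13, 14] control this dependence by taking $W$ so small that (1) is a contraction. They leave open whether localization holds at stronger repulsion, even in one dimension and even for arbitrarily large $\lambda$.

Our goal is to answer this question at positive temperature. The tool comes from differential privacy, where Redberg, Koskela and Wang [16] handled a similar dependence between a random perturbation and the minimizer it produces.

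### 1.1 Our Contributions

- **We dominate the law of the potential by a law that is independent on any chosen set of sites.** The cost is a constant factor per chosen site, uniformly in the volume (Theorem 3.1). A Wegner estimate follows at every repulsion strength.

- **We prove complete dynamical localization at strong disorder for every repulsion strength $g$.** At fixed temperature, disorder of order $g\operatorname{polylog}g$ suffices as $g$ grows (Theorem 4.1). The uniform distribution is allowed.

- **We prove complete localization in one dimension with no restriction on either strength.** Localization is dynamical for Gaussian, Laplace and Cauchy disorder, among others. It is spectral for bounded disorder such as the uniform law (Theorem 4.2).

### 1.2 A Short History of Mean-Field Localization

Cancès, Lahbabi and Lewin [4] constructed the reduced Hartree–Fock model of a disordered crystal and proposed studying the spectrum of its mean-field operator. Ducatez [8] proved localization for lattice Hartree–Fock ground states. He assumed a gap at the Fermi level and an interaction that is small compared with the gap.

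The closest work is that of Matos and Schenker [14], who study (1) at positive temperature with an on-site interaction. They prove localization at strong disorder when the coupling is below a threshold that does not grow with $\lambda$. In one dimension they allow any disorder, provided the coupling is also small in terms of the noninteracting Lyapunov exponent. Their disorder density must be positive everywhere, and their one-dimensional theorem excludes the Cauchy law. Matos [13] treats more general interactions and extreme energies, again at weak coupling.

Changing variables from $\omega$ to $V$ already appears in [14]. In privacy, the corresponding step goes back to [5, 10]. From [16] we take the way of bounding a noise-dependent shift without paying for the dimension. Positivity of the response operator is a familiar tool in the theory of screening [12].

Our strong-disorder expansion follows the fractional moment method [1, 2]. In one dimension we adapt the fluctuation method for band matrices [6, 7, 17], which uses a two-sided deformation of Mermin–Wagner type [15].

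## 2 Preliminaries

### 2.1 The Hartree Model

Write $|x|$ for the $\ell^1$ norm on $\mathbb Z^d$ and $A$ for the adjacency operator. Fix an inverse temperature $0<\beta<\infty$ and a chemical potential $\mu\in\mathbb R$. For $\Lambda\subseteq\mathbb Z^d$ and $V\in\mathbb R^\Lambda$, define

$$H_\Lambda(V)=A_\Lambda+V,\qquad \rho^\Lambda_x(V)=f(H_\Lambda(V))(x,x),\qquad f(t)=\frac1{1+e^{\beta(t-\mu)}}.$$

Let $W$ be convolution with an even real kernel $w$, and let $W_\Lambda$ be its restriction to $\Lambda$. For $\lambda>0$, the Hartree equation on $\Lambda$ is $V=\lambda\omega+W_\Lambda\rho^\Lambda(V)$. We make two assumptions throughout.

**(W)** For some $g\ge0$ and $a,\sigma\in(0,1]$,
$$\sum_x|w(x)|e^{a|x|}\le g,\qquad W\succeq-\frac{4(1-\sigma)}\beta .$$

**(D)** The $\omega_x$ are i.i.d. with a density $\phi$ of total variation $\tau<\infty$. Moreover, $\mathbb E|\omega_0|^\theta<\infty$ for some $\theta\in(0,\frac12]$.

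By *repulsive* we mean $W\succeq0$. In that case (W) holds with $\sigma=1$, however large $g$ is. The kernel $w=g\delta_0$ gives the spin-symmetric Hubbard model of [14]. Assumption (W) also allows any kernel with $g<4/\beta$, whatever its sign.

Since $0\le\rho\le1$, every solution satisfies
$$|V_x-\lambda\omega_x|\le g. \tag{2}$$

**Proposition 2.1.** *For every $\omega$, the Hartree equation has exactly one solution $V^\Lambda$ on each finite $\Lambda$, and exactly one solution $V$ on $\mathbb Z^d$. As boxes $\Lambda$ increase to $\mathbb Z^d$, $V^\Lambda\to V$ pointwise. The random vector $V^\Lambda$ has density*
$$p_\Lambda(V)=J_\Lambda(V)\prod_{x\in\Lambda}\frac1\lambda\,\phi\!\left(\frac{b^\Lambda_x(V)}\lambda\right), \tag{3}$$
*where $b^\Lambda(V)=V-W_\Lambda\rho^\Lambda(V)$ is a diffeomorphism of $\mathbb R^\Lambda$ with Jacobian determinant $J_\Lambda>0$.*

**Definition 2.2.** The mean-field operator $H=A+V$ is *dynamically localized* if, for some $C,c>0$,
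$$\mathbb E\sup_{t\in\mathbb R}\big|e^{-itH}(x,y)\big|\le Ce^{-c|x-y|}\qquad\text{for all }x,y.$$
This implies that, almost surely, $H$ has pure point spectrum and a basis of exponentially decaying eigenfunctions [3].

### 2.2 Objective Perturbation

Objective perturbation minimizes a convex objective plus a random linear term. Its first-order conditions recover the noise from the minimizer, which gives an explicit output density.

Removing one record changes the Jacobian and shifts the recovered noise, and this shift itself depends on the noise. For generalized linear losses, the Jacobian changes by rank one and the shift stays in a fixed segment. The analysis of [16] takes the worst point of that segment *before* integrating over the noise. The resulting bound is independent of the dimension.

Equation (1) is the stationarity condition of the Hartree free energy, in which the disorder is the random linear term $\lambda\langle\omega,\rho\rangle$. Entropy plays the role of the regularizer. We will remove a lattice site in place of a record, and independence of dimension will become independence of volume.

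## 3 Analytical Tools

Set $\Theta=(2+\beta)\log(3+g)$.

### 3.1 Domination Bound

**Theorem 3.1.** *There are a probability density $\psi\le\tau/\lambda$ on $\mathbb R$ and a number*
$$0\le\epsilon\le C\,\Theta^{2d+1}\Big(1+\frac{\tau g}\lambda\Big),\qquad C=C(d,a,\sigma),$$
*with the following property. For every finite $\Lambda$ and every $S\subseteq\Lambda$, there is a probability density $m$ on $\mathbb R^{\Lambda\setminus S}$ such that*
$$p_\Lambda(V)\le e^{\epsilon|S|}\,m(V_{\Lambda\setminus S})\prod_{x\in S}\psi(V_x).$$

This is a one-sided analogue of group privacy. Deleting a site changes the Jacobian matrix by a matrix of approximately low rank. It also shifts the recovered disorder within a fixed box whose side lengths are summable. We maximize the disorder density over that box and then integrate (Appendix C). No lower bound on $p_\Lambda$ is needed, so $\phi$ may vanish or jump.

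### 3.2 Wegner and Fractional Moment Bounds

For $\Omega\subseteq\Lambda$, let $G_\Omega(u,v;E)=(H_\Omega-E)^{-1}(u,v)$. The potential here is the restriction of $V^\Lambda$ to $\Omega$. We write $|F|$ for the Lebesgue measure of $F\subseteq\mathbb R$.

**Corollary 3.2.** *For all finite $\Omega\subseteq\Lambda$, sites $u,v\in\Omega$, energies $E\in\mathbb R$ and Borel sets $F$,*
$$\mathbb E\operatorname{Tr}\mathbf 1_F(H_\Lambda)\le\frac{e^\epsilon\tau}\lambda|F|\,|\Lambda|,\qquad 
\mathbb E|G_\Omega(u,v;E)|^{1/2}\le D:=\max\Big\{e,\ 7e^{2\epsilon}\sqrt{\tau/\lambda}\Big\}.$$

### 3.3 Distance to Optimality

Must $\epsilon$ grow with the interaction and the inverse temperature? A single site shows that it must.

**Lemma 3.3.** *Let $w=g\delta_0$ and $\mu=g/2$, and let $\phi$ be continuous at $0$. Any $\epsilon$ for which the domination in Theorem 3.1 holds satisfies $e^\epsilon\ge\phi(0)(1+g\beta/4)/\tau$.*

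*Proof.* For $\Lambda=\{0\}$ we have $b^\Lambda(\mu)=0$ and $J_\Lambda(\mu)=1+g\beta/4$. Compare (3) with the bound $p_\Lambda\le e^\epsilon\tau/\lambda$. ∎

For $\lambda\ge\tau g$, our polylogarithmic dependence on $g$ is therefore optimal up to the exponent. The lemma also shows that Theorem 3.1 cannot hold uniformly down to zero temperature.

## 4 Localization Guarantees

### 4.1 Strong Disorder

**Theorem 4.1.** *Assume (W) and (D). There is $C_0=C_0(d,a,\sigma)$ such that $H$ is dynamically localized whenever*
$$\lambda\ge\tau\,(1+g)\,\big[(2+\beta)\log(3+g)\big]^{C_0}.$$

A site-by-site expansion would require $\lambda$ to be exponential in $\epsilon$. We instead expand over blocks and take a moment of order about $1/\epsilon$ (Appendix D).

### 4.2 One Dimension

For the dynamical statement we add a regularity assumption.

**(S)** The density $\phi$ is positive and $h=\log\phi$ is locally Lipschitz. If $L(t)$ is the Lipschitz constant of $h$ on $[t-1,t+1]$, then $\mathbb Ee^{c_0L(\omega_0)}<\infty$ for some $c_0>0$.

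The Gaussian, Laplace and Cauchy laws satisfy both (D) and (S).

**Theorem 4.2.** *Let $d=1$, assume (W) and (D), and let $\lambda>0$ be arbitrary.*

1. *If (S) holds, then $H$ is dynamically localized.*
2. *If $\phi$ has bounded support, then almost surely $H$ has pure point spectrum with exponentially decaying eigenfunctions.*

The proof (Appendix E) makes no comparison with the noninteracting model. This is why the repulsion may be arbitrarily larger than the disorder.

## 5 Conclusion

At positive temperature, localization in the repulsive lattice Hartree model does not require weak coupling. Convexity gives an explicit density for the potential. The privacy analysis of objective perturbation then extracts local randomness from that density, uniformly in the volume.

Our results do not cover zero temperature, unscreened Coulomb forces or exchange terms. For the two-spin Hubbard model they describe the spin-symmetric solution, and do not address the magnetic solutions that can appear at strong coupling.

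# Appendix

## A Notation and Response Estimates

Define
$$\nu=\min\Big\{a,\frac1{4d\beta}\Big\},\qquad M=1+\frac{g\beta}{4\sigma},\qquad \chi^\Lambda_{yz}=-\frac{\partial\rho^\Lambda_y}{\partial V_z}.$$
Objects indexed by a subset of $\Lambda$ are evaluated at the restriction of the same vector $V$. We write $x\sim y$ for neighbors and $s_j$ for singular values. The trace norm $\|\cdot\|_1$ is at most the sum of the absolute values of the entries. We also use $\sum_ze^{-t|z|}\le(3/t)^d$ for $0<t\le1$.

**Lemma A.1.** *The following hold for every finite $\Lambda$ and every $V\in\mathbb R^\Lambda$.*

1. *$0\preceq\chi^\Lambda\preceq\beta/4$.*
2. *For $1\le k\le3$, $\ |\partial_{V_{x_1}}\cdots\partial_{V_{x_k}}\rho^\Lambda_z|\le C_\beta\prod_ie^{-\nu|z-x_i|/2}$.*
3. *For $x\in\Lambda$ and $y,z\in\Lambda\setminus x$,*
$$|\rho^\Lambda_y-\rho^{\Lambda\setminus x}_y|\le6d\beta e^{-2\nu|x-y|},\qquad|\chi^\Lambda_{yz}-\chi^{\Lambda\setminus x}_{yz}|\le7d\beta^2e^{-\nu|x-y|-\nu|x-z|}.$$

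*Proof.* Let $(E_i,\varphi_i)$ be the eigenpairs of $H_\Lambda$. First-order perturbation theory shows that $\chi^\Lambda$ is symmetric and that
$$\langle u,\chi^\Lambda u\rangle=\sum_{i,j}\frac{f(E_i)-f(E_j)}{E_j-E_i}\,|\langle\varphi_i,u\varphi_j\rangle|^2.$$
The quotient means $-f'(E_i)$ when $E_i=E_j$, and it always lies in $[0,\beta/4]$. The squared matrix elements sum to $\|u\|_2^2$. This proves part 1.

Let $\eta_n=\pi(2n+1)/\beta$ and $G^n_\Lambda=(H_\Lambda-\mu-i\eta_n)^{-1}$. The partial fraction expansion of $\tanh$, summed symmetrically, gives
$$\rho^\Lambda_y=\frac12-\frac1\beta\sum_{n\in\mathbb Z}G^n_\Lambda(y,y),\qquad\chi^\Lambda_{yz}=-\frac1\beta\sum_{n\in\mathbb Z}G^n_\Lambda(y,z)^2. \tag{4}$$
Conjugation by $e^{\nu|\cdot-z|}$ changes $H_\Lambda$ by at most $2d(e^\nu-1)\le1/\beta\le|\eta_n|/2$ in norm. This yields the Combes–Thomas bound
$$|G^n_\Lambda(y,z)|\le2|\eta_n|^{-1}e^{-\nu|y-z|}.$$

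A $k$-th derivative of $G^n_\Lambda(z,z)$ is, up to sign, a sum of $k!$ products of $k+1$ resolvent entries. Each product follows a closed loop through $z,x_1,\dots,x_k$, of length at least $2\max_i|z-x_i|\ge\frac12\sum_i|z-x_i|$. Summing over $n$ proves part 2.

For part 3, the resolvent identity gives
$$|G^n_\Lambda(y,z)-G^n_{\Lambda\setminus x}(y,z)|=\Big|\sum_{x'\sim x}G^n_\Lambda(y,x)G^n_{\Lambda\setminus x}(x',z)\Big|\le\frac{8de}{\eta_n^2}e^{-\nu|x-y|-\nu|x-z|}.$$
Insert this in (4), using $\beta^{-1}\sum_n\eta_n^{-2}=\beta/4$ and $|G^n_\Lambda(y,z)+G^n_{\Lambda\setminus x}(y,z)|\le4\beta/\pi$. ∎

**Lemma A.2.** *Let $\Lambda\subseteq\mathbb Z^d$ and let $0\preceq\chi\preceq\beta/4$ on $\ell^2(\Lambda)$. Then $I+W_\Lambda\chi$ has an inverse of norm at most $M$. If $\Lambda$ is finite, its determinant is positive.*

*Proof.* By (W), the operator $Y=I+\chi^{1/2}W_\Lambda\chi^{1/2}$ satisfies $Y\succeq\sigma$. The inverse is $I-W_\Lambda\chi^{1/2}Y^{-1}\chi^{1/2}$, and the determinant equals $\det Y$. ∎

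## B Warm-up: The Density of the Potential

*Proof of Proposition 2.1.* Let $\Lambda$ be finite. We have $b^\Lambda(V)-b^\Lambda(V')=(I+W_\Lambda\bar\chi^\Lambda)(V-V')$, where $\bar\chi^\Lambda$ is the average of $\chi^\Lambda$ on the segment from $V'$ to $V$. By Lemmas A.1 and A.2, $b^\Lambda$ is injective and $J_\Lambda=\det(I+W_\Lambda\chi^\Lambda)>0$.

For surjectivity, apply Brouwer's theorem to $V\mapsto b+W_\Lambda\rho^\Lambda(V)$ on the cube $b+[-g,g]^\Lambda$. Thus $b^\Lambda$ is a diffeomorphism, and (3) is the change of variables formula.

Now let $\Lambda\uparrow\mathbb Z^d$. By (2), every subsequence of $V^\Lambda$ has a further subsequence with a pointwise limit $V$. Finitely supported vectors form a core for $A+V$, so the operators converge in the strong resolvent sense. The densities $\rho$ therefore converge pointwise, and $V$ solves (1).

It remains to prove uniqueness, which also gives convergence of the whole sequence. Let $V,V'$ be solutions and put $u=V-V'$, so that $|u|\le2g$. For their restrictions to $\Lambda$,
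$$\rho^\Lambda(V)-\rho^\Lambda(V')=-\bar\chi^\Lambda u.$$
Along a subsequence, $\bar\chi^\Lambda$ converges entrywise to an operator $\bar\chi$ with $0\preceq\bar\chi\preceq\beta/4$ and $|\bar\chi_{yz}|\le C_\beta e^{-\nu|y-z|/2}$. Dominated convergence gives $(I+W\bar\chi)u=0$.

By the Schur test, $e^{-\delta|\cdot|}(I+W\bar\chi)e^{\delta|\cdot|}$ tends to $I+W\bar\chi$ in norm as $\delta\to0$. By Lemma A.2 it is invertible on $\ell^2$ for small $\delta>0$. It annihilates $e^{-\delta|\cdot|}u\in\ell^2$, so $u=0$. ∎

## C Domination Analysis of the Potential

### C.1 Proof of Theorem 3.1

Constants in this proof depend only on $d,a,\sigma$.

**The Jacobian.** Fix $x\in\Lambda$. Write $\chi=\chi^\Lambda$, and let $\chi'$ be $\chi^{\Lambda\setminus x}$ padded with a zero row and column. Then $J_{\Lambda\setminus x}=\det(I+W_\Lambda\chi')$, and Lemma A.2 gives
$$\frac{J_\Lambda}{J_{\Lambda\setminus x}}=\det\big(I+(I+W_\Lambda\chi')^{-1}W_\Lambda(\chi-\chi')\big)\le\prod_j\big(1+Mg\,s_j(\chi-\chi')\big).$$

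Let $X$ be obtained from $\chi-\chi'$ by setting to zero all rows and columns within distance $R$ of $x$. Then $\chi-\chi'-X$ has rank at most $n_0=2(2R+1)^d$, so $s_{n_0+j}(\chi-\chi')\le s_j(X)$. Lemma A.1 gives
$$\|\chi-\chi'\|\le\beta/4,\qquad\|X\|_1\le7d\beta^2(6/\nu)^{2d}e^{-\nu R}.$$

Take $R=\lceil\nu^{-1}\log(1+7dMg\beta^2(6/\nu)^{2d})\rceil\le C\Theta^2$. Then $Mg\|X\|_1\le1$, and
$$\log\frac{J_\Lambda}{J_{\Lambda\setminus x}}\le\gamma:=n_0\log(1+Mg\beta/4)+1\le C\Theta^{2d+1}.$$
Deleting the sites of $S$ one at a time gives $J_\Lambda\le e^{\gamma|S|}J_{\Lambda\setminus S}$.

**The shift.** For $y\ne x$, Lemma A.1 gives $|b^\Lambda_y-b^{\Lambda\setminus x}_y|\le k(y-x)$, where
$$k(y)=|w(y)|+6d\beta\sum_z|w(y-z)|e^{-2\nu|z|},\qquad\kappa:=\sum_yk(y)\le Cg\Theta^{d+1}.$$
Hence, for $y\in\Lambda\setminus S$,
$$|b^\Lambda_y-b^{\Lambda\setminus S}_y|\le r_y:=\sum_{x\in S}k(y-x),\qquad\sum_yr_y\le\kappa|S|.$$
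The shift depends on $V$, but the radii $r_y$ do not. For $x\in S$ we use $|b^\Lambda_x-V_x|\le g$.

**The worst case.** Define
$$\phi_r(t)=\sup_{|u|\le r}\frac1\lambda\phi\Big(\frac{t+u}\lambda\Big).$$
Then $\phi_r\le\tau/\lambda$. Also, $\phi_r(t)-\phi_0(t)$ is at most the variation of $\phi_0$ on $[t-r,t+r]$. Integrating in $t$ gives $1\le\int\phi_r\le1+2\tau r/\lambda$.

Combining these bounds with (3),
$$p_\Lambda(V)\le e^{\gamma|S|}\prod_{x\in S}\phi_g(V_x)\cdot\Big[J_{\Lambda\setminus S}\prod_{y\in\Lambda\setminus S}\phi_{r_y}\big(b_y^{\Lambda\setminus S}\big)\Big].$$
The bracket depends only on $V_{\Lambda\setminus S}$. Since $b^{\Lambda\setminus S}$ is a diffeomorphism, the integral of the bracket is exactly $\prod_y\int\phi_{r_y}$, which is at most $e^{2\tau\kappa|S|/\lambda}$.

Normalize the bracket to obtain $m$, and normalize $\phi_g$ to obtain $\psi$. The theorem follows with $\epsilon=\gamma+2\tau(g+\kappa)/\lambda$. ∎

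### C.2 Proof of Corollary 3.2

We use spectral averaging [3, 19]: for any self-adjoint $H$ and Borel set $F$,
$$\int_{\mathbb R}\mathbf 1_F\big(H+v|\delta_x\rangle\langle\delta_x|\big)(x,x)\,dv=|F|.$$
Apply Theorem 3.1 with $S=\{x\}$. For any $t\ge0$ and any set $F$ depending measurably on $V_{\Lambda\setminus x}$ alone, we get
$$\mathbb E\big[\mathbf 1_F(H_\Lambda)(x,x)\,\mathbf 1_{\{|F|\le t\}}\big]\le e^\epsilon\tau t/\lambda. \tag{5}$$
Summing over $x$ proves the Wegner estimate.

For fixed $E$, all the matrices $H_\Omega-E$ are invertible for Lebesgue-almost every $V$. We recall the two-site bound of [1]: for almost all values of the other coordinates,
$$\int|G_\Omega(u,v;E)|^{1/2}\prod_{z\in\{u,v\}}\psi(V_z)\,dV_z\le7\sqrt{\tau/\lambda}. \tag{6}$$

To see this for $u\ne v$, use the Schur complement formula to write $|G_\Omega(u,v;E)|=|c|/|XY-c^2|$. Here $c$, $X-V_u$ and $Y-V_v$ do not depend on $V_u,V_v$. If this quantity exceeds $t$, then one of
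$$|X-c^2/Y|<2/t,\qquad|Y-c^2/X|<2/t,\qquad|X|<1/t$$
holds, according as $|Y|\ge|c|/2$, $|X|\ge|c|/2$, or neither. These events have total probability at most $10\tau/(\lambda t)$ under $\psi\otimes\psi$. The same tail bound is immediate when $u=v$. Integrating the tail proves (6).

Theorem 3.1 with $S=\{u,v\}$ completes the proof. ∎

## D Localization at Strong Disorder

Put $s=1/(4\log D)\le1/4$. Let $\ell\ge1$ be the least integer for which $N=(2\ell+3)^d$ satisfies $eN^64^{-s\ell}\le1/8$. Call a site $z$ *resonant* if $|\lambda\omega_z-E|\le g+4d$, and let $q(E)$ be the probability of this event.

**Lemma D.1.** *If $eN^7q(E)\le1/8$, then for every finite $\Lambda$,*
$$\mathbb E|G_\Lambda(x,y;E)|^s\le7\cdot2^{-|x-y|/(\ell+1)}.$$

*Proof.* Let $x\in\Omega\subseteq\Lambda$ and $B=\{z\in\Omega:|z-x|\le\ell\}$. For $y\in\Omega\setminus B$,
$$G_\Omega(x,y)=-\sum_{\substack{u\in B,\ x'\in\Omega\setminus B\\u\sim x'}}G_\Omega(x,u)\,G_{\Omega\setminus B}(x',y).$$
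In every term, $|u-x|=\ell$.

Suppose that $B$ has no resonant site. By (2), $|V_z-E|>4d$ on $B$. The equation $(H_\Omega-E)G_\Omega(\cdot,u)=\delta_u$ then gives
$$|G_\Omega(z,u)|\le\tfrac12\max_{z'\sim z}|G_\Omega(z',u)|\qquad\text{for }|z-x|<\ell.$$
Set $\xi_B=2^{-\ell}$ in this case and $\xi_B=1$ otherwise. In both cases,
$$|G_\Omega(x,u)|\le\xi_B\sum_{v\in B}|G_\Omega(v,u)|.$$

Iterate, starting from $\Omega_0=\Lambda$ and $x_0=x$. At step $k$, let $B_k$ be the ball around $x_k$ in $\Omega_k$, and set $\Omega_{k+1}=\Omega_k\setminus B_k$. Stop at the first $n$ with $y\in B_n$, and put $(v_n,u_n)=(x_n,y)$. This gives
$$|G_\Lambda(x,y)|\le\sum_n\ \sum_{(u_k,v_k,x_{k+1})_{k<n}}\ \prod_{k<n}\xi_{B_k}\prod_{k\le n}|G_{\Omega_k}(v_k,u_k)|.$$
There are at most $N^{3n}$ paths with $n$ steps, and each satisfies $n+1\ge|x-y|/(\ell+1)$.

Fix a path. Its sets $B_k$ are deterministic and disjoint. The variables $\xi_{B_k}$ are therefore independent, and
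$$\mathbb E\,\xi_{B_k}^{2s}\le4^{-s\ell}+Nq(E)\le(4eN^6)^{-1}.$$

Next apply Theorem 3.1 with $S=\bigcup_k\{u_k,v_k\}$. The $k$-th Green's function does not depend on the potential in $B_0,\dots,B_{k-1}$. We may therefore use (6) in the order $k=0,1,\dots,n$, which gives
$$\mathbb E\prod_{k\le n}|G_{\Omega_k}(v_k,u_k)|^{1/2}\le D^{n+1}.$$
By Jensen's inequality, the same expectation with exponent $2s$ is at most $D^{4s(n+1)}=e^{n+1}$.

By Cauchy–Schwarz, the contribution of the path has $s$-th moment at most $\sqrt e\,(2N^3)^{-n}$. Since $t\mapsto t^s$ is subadditive, summing over paths gives at most $4\sqrt e\cdot2^{-|x-y|/(\ell+1)}$. ∎

*Proof of Theorem 4.1.* Constants here depend only on $d,a,\sigma$. If $\lambda\ge\tau(1+g)$, then $\log D\le C\Theta^{2d+1}$. Since $\ell\le Cs^{-2}$, it follows that $N^7\le C\Theta^C$. Moreover, $q(E)\le2\tau(g+4d)/\lambda$ for all $E$.

As $\Theta>2$, a sufficiently large $C_0$ makes Lemma D.1 apply at every energy. Lemma F.1 below finishes the proof. ∎

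## E Localization in One Dimension

From here on, constants may depend on all parameters of the model. They never depend on $\Lambda$, $x$, $y$ or $E$.

### E.1 Proof of Theorem 4.2, Part 1

Since $q(E)\to0$ as $|E|\to\infty$, Lemma D.1 covers all energies outside some interval $[-E_0,E_0]$. Fix $|E|\le E_0$, a finite interval $\Lambda$, and sites $x<y$ in $\Lambda$. Write $n=y-x$ and $G=G_\Lambda$.

**Step 1: coordinates.** For $j\le y$ in $\Lambda$, define
$$\Gamma_j=V_j-E-1/\Gamma_{j-1},$$
omitting the last term at the left endpoint. Gaussian elimination gives
$$|G(x,y)|=|G(y,y)|\prod_{j=x}^{y-1}|\Gamma_j|^{-1}, \tag{7}$$
where $G(y,y)$ is a function of $\Gamma_y$ and $(V_j)_{j>y}$. With the other potentials fixed, the map from $(V_x,\dots,V_y)$ to $(\Gamma_x,\dots,\Gamma_y)$ is a bijection off null sets. It is triangular and has Jacobian $1$.

**Step 2: most coordinates have moderate size.** Call $j\in[x,y)$ *regular* if $1/K\le|\Gamma_j|\le K$. If $j$ is not regular, then
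$$|\Gamma_j|<2/K,\quad\text{or}\quad|\Gamma_{j-1}|<2/K,\quad\text{or}\quad\lambda|\omega_j|>K/2-E_0-g.$$

For any set $S$ of sites to the left of $y$, apply Theorem 3.1 and integrate over $S$ from right to left. This gives
$$\mathbb P\big(|\Gamma_j|<2/K\text{ for all }j\in S\big)\le\big(4e^\epsilon\tau/(\lambda K)\big)^{|S|}.$$
The events of the third kind are independent, and their probability tends to zero as $K\to\infty$.

If more than $n/2$ sites are irregular, one of the three alternatives holds at more than $n/6$ sites. By a union bound over subsets, we can fix $K$ so that at least $n/2$ sites are regular with probability at least $1-e^{-n}$.

**Step 3: a deformation.** Choose a smooth $\zeta:\mathbb R\to[0,1]$ that is compactly supported away from $0$ and equals $1$ when $1/(2K)\le|\Gamma|\le K$. Let $\Phi_t$ be the flow of $\dot\Gamma=-\Gamma\zeta(\Gamma)$.

Define $T_tV$ by replacing $\Gamma_j$ with $\Phi_t(\Gamma_j)$ for $x\le j<y$. Keep $\Gamma_y$ and the potentials outside $[x,y]$ fixed. Then $T_t$ is a bijection off a null set, and
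$$p_t(V)=p_\Lambda(T_tV)\prod_{j=x}^{y-1}\Phi_t'(\Gamma_j)$$
is a probability density.

For $0<\delta\le1/2$, the map $\Phi_\delta$ never increases $|\Gamma_j|$, and it multiplies regular coordinates by $e^{-\delta}$. By (7), if at least $n/2$ sites are regular, then $T_\delta$ multiplies $|G(x,y)|$ by at least $e^{\delta n/2}$.

**Step 4: the cost of the deformation.** We claim that, for a sufficiently small fixed $\delta>0$,
$$p_0(V)^2\le e^{\delta n/16}\,p_\delta(V)\,p_{-\delta}(V) \tag{8}$$
with probability at least $1-e^{-cn}$.

Dots will denote $t$-derivatives along $T_tV$. Because $\zeta$ is compactly supported away from zero, the first two derivatives of $\Phi_t(\Gamma)$, $1/\Phi_t(\Gamma)$ and $\log\Phi_t'(\Gamma)$ are uniformly bounded. So $\dot V_j$ and $\ddot V_j$ are bounded, and they vanish outside $[x,y]$.

Put $\alpha_z=\sum_{j=x}^ye^{-\nu|z-j|/2}$. Then $\alpha_z\le\alpha^*$ for a constant $\alpha^*$, and $\sum_z\alpha_z\le Cn$. Lemma A.1 gives
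$$|\dot\rho_z|+|\ddot\rho_z|\le C\alpha_z,\qquad|\dot\chi_{zz'}|+|\ddot\chi_{zz'}|\le C\alpha_ze^{-\nu|z-z'|/2}.$$
Hence $\|\dot\chi\|\le C$ and $\|\dot\chi\|_1+\|\ddot\chi\|_1\le Cn$. The matrix $U=(I+W_\Lambda\chi)^{-1}W_\Lambda$ has norm at most $Mg$, so
$$\Big|\frac{d^2}{dt^2}\log J_\Lambda\Big|=\big|\operatorname{Tr}(U\ddot\chi)-\operatorname{Tr}(U\dot\chi U\dot\chi)\big|\le Cn.$$

Now consider the recovered disorder $\omega_z(t)=b^\Lambda_z(T_tV)/\lambda$. Since $\alpha_{z'}\le\alpha_ze^{\nu|z-z'|/2}$, assumption (W) gives $|\dot\omega_z|,|\ddot\omega_z|\le C_1\alpha_z$. The shifts $u_z^\pm=\omega_z(\pm\delta)-\omega_z$ therefore satisfy
$$|u_z^\pm|\le C_1\alpha_z\delta,\qquad|u_z^++u_z^-|\le C_1\alpha_z\delta^2.$$

These shifts depend on the disorder, so we again take their worst case. Assume $C_1\alpha^*\delta\le1$. Wherever $h$ is differentiable, define
$$Z_\delta(v)=\delta L(v)+2\sup_{0<|u|\le C_1\alpha^*\delta}\frac{|h(v+u)-h(v)-uh'(v)|}{|u|}.$$
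Then $0\le Z_\delta\le5L$, and $Z_\delta\to0$ almost everywhere as $\delta\to0$. Moreover,
$$2h(\omega_z)-h(\omega_z+u_z^+)-h(\omega_z+u_z^-)\le C_1\delta\alpha_zZ_\delta(\omega_z).$$
Adding the two Jacobian terms gives
$$\log\frac{p_0^2}{p_\delta p_{-\delta}}\le C\delta^2n+C_1\delta\sum_z\alpha_zZ_\delta(\omega_z).$$

The summands on the right are independent. By Jensen's inequality,
$$\mathbb E\exp\Big(\frac{c_0}{5\alpha^*}\sum_z\alpha_zZ_\delta(\omega_z)\Big)\le\big(\mathbb Ee^{c_0Z_\delta(\omega_0)/5}\big)^{Cn}.$$
The base on the right tends to $1$ as $\delta\to0$, by (S) and dominated convergence. For small $\delta$, Markov's inequality thus gives $C_1\sum_z\alpha_zZ_\delta(\omega_z)\le n/32$ with probability at least $1-e^{-cn}$. Requiring also $C\delta\le1/32$ proves (8).

**Step 5: conclusion.** Let $\mathcal A$ be the event that (8) holds, at least $n/2$ sites are regular, and $|G(x,y)|\ge e^{-\delta n/4}$. On $T_\delta\mathcal A$ we have $|G(x,y)|\ge e^{\delta n/4}$. Corollary 3.2 therefore gives $\mathbb P(T_\delta\mathcal A)\le De^{-\delta n/8}$. By (8) and Cauchy–Schwarz,
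$$\mathbb P(\mathcal A)\le e^{\delta n/32}\int_{\mathcal A}\sqrt{p_\delta p_{-\delta}}\le e^{\delta n/32}\,\mathbb P(T_\delta\mathcal A)^{1/2}\le\sqrt D\,e^{-\delta n/32}.$$

Together with Steps 2 and 4, this shows that $\mathbb P(|G(x,y)|\ge e^{-\delta n/4})\le Ce^{-cn}$. Another application of Cauchy–Schwarz gives
$$\mathbb E|G(x,y)|^{1/4}\le e^{-\delta n/16}+\sqrt{DCe^{-cn}}.$$
Jensen's inequality passes to the exponent $s\le1/4$ of Lemma D.1. We now have exponential decay uniformly over all energies, and Lemma F.1 applies. ∎

### E.2 Proof of Theorem 4.2, Part 2

We follow the scheme of [19], using three standard facts about a bounded ergodic potential on $\mathbb Z$.

- **Kotani–Simon [18].** If the Lyapunov exponent vanishes on a set of positive Lebesgue measure, then $V_0$ is almost surely a measurable function of $(V_j)_{j<0}$.
- **Furstenberg–Kesten and Oseledets–Ruelle [20].** For each $E$, the exponential growth rates of the transfer matrices toward $\pm\infty$ almost surely exist and equal the Lyapunov exponent. Whenever such a rate exists and is positive, every polynomially bounded solution of $Hu=Eu$ decays exponentially in that direction.
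- **Schnol–Berezanskii [20].** For spectrally almost every $E$, the equation $Hu=Eu$ has a nonzero polynomially bounded solution.

By Proposition 2.1, $V$ is a measurable, shift-covariant function of $\omega$. It is therefore ergodic, and it is bounded by (2).

Apply Theorem 3.1 with $S=\{x\}$ on growing intervals. By their construction, $\psi$ and all the densities $m$ are supported on potentials bounded by one constant. Take a weak subsequential limit $m_\infty$ in the corresponding compact product space. Testing against nonnegative continuous functions gives
$$\operatorname{Law}(V)\le e^\epsilon\,\psi\otimes m_\infty.$$
In particular, (5) holds in infinite volume.

For $x=0$, the graph of any measurable function of $(V_j)_{j<0}$ is null for $\psi\otimes m_\infty$. By the first fact, the Lyapunov exponent is positive for almost every $E$.

Let $F$ be the set of energies at which one of the two growth rates fails to exist or to be positive. By the second fact and Fubini's theorem, $|F|=0$ almost surely. Changing a single potential does not change $F$, so (5) with $t=0$ gives $\mathbf 1_F(H)(x,x)=0$ almost surely for every $x$. Hence $\mathbf 1_F(H)=0$.

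By the second and third facts, the spectral measure is carried by eigenvalues with exponentially decaying eigenfunctions. ∎

## F From Fractional Moments to Dynamics

The usual form of the next lemma assumes bounded conditional densities [3]. We show that domination suffices.

**Lemma F.1.** *Suppose that, for some $s,c,C>0$, we have $\mathbb E|G_\Lambda(x,y;E)|^s\le Ce^{-c|x-y|}$ for all boxes $\Lambda$, sites $x,y\in\Lambda$ and energies $E\in\mathbb R$. Then $H$ is dynamically localized.*

*Proof.* Let $P_E$ be the eigenprojections of $H_\Lambda$. For $x\ne y$, put
$$Q_\Lambda=\sum_E|P_E(x,y)|,\qquad t=e^{-c|x-y|/(2s+\theta)},\qquad T=\tfrac13t^{-\theta/2}.$$
The ratio
$$u_E=\frac{G_\Lambda(y,x;E)}{G_\Lambda(x,x;E)}=-\sum_{x'\sim x}G_{\Lambda\setminus x}(y,x';E)$$
does not depend on $V_x$. Neither does the set
$$F=\operatorname{spec}(H_{\Lambda\setminus x})\cup\{E\in[-T,T]:|u_E|>t\}.$$

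For an eigenvalue $E\in[-T,T]\setminus F$, the eigenvalue equation gives $P_E(y,x)=u_EP_E(x,x)$. These eigenvalues contribute at most $t$ to $Q_\Lambda$. Applying Cauchy–Schwarz to the others, we obtain
$$Q_\Lambda\le t+\mathbf 1_F(H_\Lambda)(x,x)^{1/2}+\min\{1,(|V_x|+2d)/T\}. \tag{9}$$
By (D) and (2), the last term has expectation at most $CT^{-\theta}$.

If $|u_E|>t$, then $|G_\Lambda(x,y)|>t^2$ or $|G_\Lambda(x,x)|^{-1}>1/t$. By hypothesis and the choice of $t$, the first event has probability at most $Ct^\theta$. For the second, write
$$G_\Lambda(x,x)^{-1}=V_x-E-\sum_{x',x''\sim x}G_{\Lambda\setminus x}(x',x'').$$
When $|E|\le T\le1/(3t)$, assumption (D) and Corollary 3.2 bound its probability by $Ct^\theta$ as well.

Integrating over $E$ gives $\mathbb E|F|\le Ct^{\theta/2}$. By (5) and Markov's inequality,
$$\mathbb E\,\mathbf 1_F(H_\Lambda)(x,x)\le\mathbb P(|F|>t^{\theta/4})+e^\epsilon\tau t^{\theta/4}/\lambda\le Ct^{\theta/4}.$$
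Thus (9) yields $\mathbb EQ_\Lambda\le C'e^{-c'|x-y|}$, uniformly in $\Lambda$.

Finally, strong resolvent convergence (Appendix B) gives
$$\sup_{r\in\mathbb R}|e^{-irH}(x,y)|\le\liminf_{\Lambda\uparrow\mathbb Z^d}Q_\Lambda.$$
Fatou's lemma completes the proof. ∎
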